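# A Short Proof of the Optimality of Linear Policies in Sinkhorn Distributionally Robust LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cescon, Martin, and Ferrari-Trecate showed that a linear policy and a Gaussian law form a Nash equilibrium of the finite-horizon linear quadratic game with Sinkhorn ambiguity. In this game, the noise vectors are independent and have zero mean, and each law ranges over a nonempty Sinkhorn ball whose center and reference measure are nondegenerate zero-mean Gaussians. We give a short proof of their theorem for every regularization parameter $\epsilon\ge0$. The covariances that occur in a ball are the linear image of a sublevel set of an affine function minus a multiple of a log-determinant, so they form a convex compact set. A one-line comparison then shows that the LQG controller for a positive definite least favorable covariance is minimax. The equilibrium is obtained without a formula for the Sinkhorn discrepancy, a re-parametrization of the policies, or a minimax theorem.

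## I. Introduction

When the noise in a partially observed linear system is Gaussian with known covariance, a Kalman filter followed by a linear gain minimizes the expected quadratic cost [1]. This Linear Quadratic Gaussian (LQG) controller comes with no general robustness guarantee [2], which led to early work on minimax design under uncertain second-order statistics [3], [4].

Distributionally robust (DR) control lets an adversary choose the entire noise law from an ambiguity set. The set may contain non-Gaussian laws, against which nonlinear filters can do better than linear ones. Linear or affine policies nevertheless remain optimal for Gaussian-centered Wasserstein balls [5], for Kullback–Leibler balls [6], and for a single Wasserstein ball that allows correlation in time [7]. Cescon, Martin, and Ferrari-Trecate [8, Theorem 1] established the corresponding result for Sinkhorn balls. Taşkesen et al. [9] treat a class of divergences that includes a version of entropy-regularized transport. Convexity and weak compactness of Sinkhorn balls, as sets of measures, are proved in [10].

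The proofs in [5], [7]–[9] pass to purified outputs, bound the game from above and below, and close the gap by convex duality. In [8], the bounds rest on the explicit optimal coupling between Gaussians [11] and a Gelbrich-type inequality. The gap is closed with a convexity theorem for the resulting matrix function [12], a growth estimate for that function, and Sion's minimax theorem.

This note proves all four assertions of [8, Theorem 1] without these tools, in two steps. First, we keep the cross-covariance of the coupling as a variable instead of minimizing over it. Convexity and compactness can then be read off one formula. Second, we move a least favorable covariance slightly toward any other admissible one and compare LQG costs. This needs continuity of the Kalman gain but no convexity in the policy, so we can work with the measured outputs. Besides textbook facts on matrices and relative entropy, the only result we import is the classical LQG theorem, which [8] also uses.

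Both steps adapt known ideas. Replacing a coupling by the Gaussian with the same covariance is a standard way to evaluate entropic transport between Gaussians [13], [14, Sec. 9.6]. For $\epsilon=0$, optimization over the cross-covariance appears in [15]. The comparison argument is that of Verdú and Poor [16] for least favorable operating points; see also [7, Proposition 3] for best responses in the Wasserstein setting. Parts (i)–(iii) of our Lemma 1 are a zero-mean form of the hypothesis isolated in [9, Assumption 2]. What we contribute is the short route to the theorem that these ideas give when combined.

*Notation:* $\mathcal P_0(\mathbb R^n)$ is the set of zero-mean laws on $\mathbb R^n$, $|A|$ is the determinant of $A$, and $[n]=\{0,\dots,n-1\}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. When $\epsilon=0$, every term with a prefactor $\epsilon$ is omitted.

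## II. Preliminaries

Fix a finite $\epsilon\ge0$, a center $\hat{\mathbb P}=\mathcal N(0,\hat\Sigma)$, and a reference measure $\nu=\mathcal N(0,\Sigma)$ on $\mathbb R^n$, with $\hat\Sigma,\Sigma\succ0$. The Kullback–Leibler divergence $\mathrm{KL}(\mu\|\mu')$ equals $\mathbb E_\mu[\log(\mathrm d\mu/\mathrm d\mu')]$ if $\mu\ll\mu'$, and $+\infty$ otherwise. It is nonnegative.

**Definition 1 (Sinkhorn discrepancy [17], [8]).** For a law $\gamma$ of a pair $(\hat z,z)\in\mathbb R^n\times\mathbb R^n$, let

$$c(\gamma)=\mathbb E_\gamma\|\hat z-z\|^2+\epsilon\,\mathrm{KL}(\gamma\,\|\,\hat{\mathbb P}\times\nu).$$

Then $W_\epsilon(\hat{\mathbb P},\mathbb Q)$ is the infimum of $c(\gamma)$ over all $\gamma$ with marginals $\hat{\mathbb P}$ and $\mathbb Q$. The Sinkhorn ball of finite radius $\rho$ is

$$\mathcal B=\{\mathbb Q\in\mathcal P_0(\mathbb R^n):W_\epsilon(\hat{\mathbb P},\mathbb Q)\le\rho\}.$$

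The next definition is needed only for the first assertion of the theorem.

**Definition 2 (Entropy-regularized Gelbrich divergence [8]).** For $S\succ0$, let $D_\epsilon=\big(\hat\Sigma^{1/2}S\hat\Sigma^{1/2}+\frac{\epsilon^2}{16}I\big)^{1/2}$ and

$$G_\epsilon(\hat\Sigma,S)=\operatorname{Tr}(\hat\Sigma+S-2D_\epsilon)+\frac\epsilon2\left[\operatorname{Tr}(\Sigma^{-1}S)+\log\frac{|\Sigma|}{|S|}+\log\left(\Big(\frac2\epsilon\Big)^n\Big|D_\epsilon+\frac\epsilon4I\Big|\right)\right].$$

## III. Problem Formulation

The plant is

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad t\in[T].$$

Let $\Pi$ be the set of policies $u_t=\pi_t(y_0,\dots,y_t)$ with Borel $\pi_t$. Stack the inputs and outputs as $\mathbf u$ and $\mathbf y$. The subset $\Pi_{\rm aff}$ consists of the policies $\mathbf u=\mathbf U\mathbf y+\mathbf q$, where $\mathbf U$ lies in the space $\mathcal U^{\rm lin}$ of block lower triangular matrices.

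Given weights $Q_t\succeq0$ and $R_t\succ0$, and a law $\mathbb P$ of $\delta=(x_0,w_0,\dots,w_{T-1},v_0,\dots,v_{T-1})$, the expected cost is

$$J(\pi,\mathbb P)=\mathbb E_{\mathbb P}\Big[\sum_{t\in[T]}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T\Big]\in[0,\infty].$$

Index the blocks of $\delta$ by $i\in[2T+1]$. Block $i$ has its own Sinkhorn ball $\mathcal B_i$, with data $\hat\Sigma_i\succ0$, $\Sigma_i\succ0$, and $\rho_i$. We assume that every $\mathcal B_i$ is nonempty.¹ Three sets of laws of $\delta$ appear below:

- $\mathcal S$ is the set of product laws whose $i$-th factor lies in $\mathcal B_i$ for every $i$.
- $\mathcal S_{\mathcal N}$ is the set of Gaussian members of $\mathcal S$.
- $\mathcal G$ is the set of zero-mean product laws whose $i$-th factor has a covariance $S_i\succ0$ with $G_\epsilon(\hat\Sigma_i,S_i)\le\rho_i$ for every $i$.

The Sinkhorn DR LQG problem and its dual are

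$$p^\star=\inf_{\pi\in\Pi}\sup_{\mathbb P\in\mathcal S}J(\pi,\mathbb P),\qquad d^\star=\sup_{\mathbb P\in\mathcal S}\inf_{\pi\in\Pi}J(\pi,\mathbb P).$$

The theorem of [8] also concerns the auxiliary values

$$\overline p^\star=\inf_{\pi\in\Pi_{\rm aff}}\sup_{\mathbb P\in\mathcal G}J(\pi,\mathbb P),\qquad \underline d^\star=\sup_{\mathbb P\in\mathcal S_{\mathcal N}}\inf_{\pi\in\Pi}J(\pi,\mathbb P).$$

**Remark 1.** In [8] these problems are written with the purified output $\boldsymbol\eta$, which is the output under zero input. The policy classes are the same. Indeed, $y_t-\eta_t$ is a linear function of $u_0,\dots,u_{t-1}$. By induction on $t$, an input is therefore a causal Borel (or causal affine) function of $\mathbf y$ if and only if it is such a function of $\boldsymbol\eta$.

¹ *This is the purpose of the lower bound on the radii in [8], and the theorem needs it. We assume it directly because the expression [8, Eq. (3)] does not always guarantee it. For $n=1$, $\epsilon=2$, $\hat\Sigma=1$, and $\Sigma=2$, that expression equals $\log2$, whereas by Lemma 1 the ball is empty for $\rho<\min\varphi=\frac13+\log3$.*

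## IV. Analysis of the Sinkhorn DR LQG Problem

We first describe the covariances available to the adversary and relate them to $G_\epsilon$. We then recall the LQG theorem and construct the equilibrium.

### A. Covariances in a Sinkhorn ball

Consider a single ball $\mathcal B$. A Gaussian coupling with first marginal $\hat{\mathbb P}$ has a covariance of the form

$$K=\begin{bmatrix}\hat\Sigma&\Theta\\ \Theta^\top&S\end{bmatrix}\succeq0. \tag{1}$$

By the formula for the KL divergence between Gaussians, its cost $\varphi(K)=c(\mathcal N(0,K))$ is

$$\varphi(K)=\operatorname{Tr}(\hat\Sigma+S-2\Theta)+\frac\epsilon2\left[\operatorname{Tr}(\Sigma^{-1}S)-n+\log|\hat\Sigma\Sigma|-\log|K|\right], \tag{2}$$

where $-\log0=+\infty$. Let $\mathcal K_r$ be the set of matrices (1) with $\varphi(K)\le r$. Let $\mathcal D$ be the set of lower-right blocks $S$ of the matrices in $\mathcal K_\rho$.

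**Lemma 1.**

(i) $\mathcal D$ is convex and compact.

(ii) If $S\in\mathcal D$, then $\mathcal N(0,S)\in\mathcal B$.

(iii) Every $\mathbb Q\in\mathcal B$ has a finite covariance, which lies in $\mathcal D$.

(iv) For every $S\in\mathcal D$ there is a positive definite $S'\in\mathcal D$ with $S'\succeq S$.

*Proof.* (i) The function $-\log|K|$ is convex and lower semicontinuous on the semidefinite cone, and the rest of (2) is affine. Hence each $\mathcal K_r$ is convex and closed. Any coupling with $c(\gamma)\le r$ satisfies

$$\mathbb E\|z\|^2\le2\,\mathbb E\|\hat z\|^2+2\,\mathbb E\|\hat z-z\|^2\le2\operatorname{Tr}\hat\Sigma+2r. \tag{3}$$

This bounds $\operatorname{Tr}K$ on $\mathcal K_r$, so $\mathcal K_r$ is compact. The set $\mathcal D$ is a linear image of $\mathcal K_\rho$.

(ii) Use the coupling $\mathcal N(0,K)$, where $K\in\mathcal K_\rho$ has lower-right block $S$.

(iii) Let $r>\rho$, and take a coupling $\gamma$ of $\hat{\mathbb P}$ and $\mathbb Q$ with $c(\gamma)\le r$. It has zero mean. By (3) it has a finite covariance $K$, whose lower-right block is the covariance $S$ of $\mathbb Q$. The Gaussian $\gamma_K=\mathcal N(0,K)$ has the same value of $\mathbb E\|\hat z-z\|^2$.

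If $\epsilon>0$, then $\gamma\ll\gamma_0:=\hat{\mathbb P}\times\nu$, so $K\succ0$. The function $h=\log(\mathrm d\gamma_K/\mathrm d\gamma_0)$ is a polynomial of degree at most two, and therefore

$$\mathrm{KL}(\gamma\|\gamma_0)=\mathrm{KL}(\gamma\|\gamma_K)+\mathbb E_\gamma[h]\ \ge\ \mathbb E_{\gamma_K}[h]=\mathrm{KL}(\gamma_K\|\gamma_0).$$

Thus $\varphi(K)\le c(\gamma)\le r$ for every $\epsilon\ge0$. The compact sets $\{K\in\mathcal K_r:\text{the lower-right block is }S\}$ are then nonempty, and they decrease as $r\downarrow\rho$. A point in their intersection shows that $S\in\mathcal D$.

(iv) If $S\succ0$, take $S'=S$. By (2), this is always the case when $\epsilon>0$. So let $\epsilon=0$, let $S$ be singular, and let $(\hat z,z)\sim\mathcal N(0,K)$, where $K\in\mathcal K_\rho$ has lower-right block $S$.

The residual $e=\hat z-\mathbb E[\hat z\mid z]$ is independent of $z$. It is not almost surely zero, because $\mathbb E[\hat z\mid z]$ is linear in $z$ and so lies in a proper subspace, whereas $\hat\Sigma\succ0$. Take an independent zero-mean isotropic Gaussian $\xi$ with $\mathbb E\|\xi\|^2=\mathbb E\|e\|^2$, and set $z'=z+e+\xi$. Then $z'$ has a covariance $S'\succ S$, the pair $(\hat z,z')$ is Gaussian, and

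$$\mathbb E\|\hat z-z'\|^2=\mathbb E\big\|\mathbb E[\hat z\mid z]-z\big\|^2+\mathbb E\|\xi\|^2=\mathbb E\|\hat z-z\|^2\le\rho.$$

Hence $S'\in\mathcal D$. ∎

### B. The Gelbrich constraint

The following computation serves only to identify $\overline p^\star$, whose definition involves $G_\epsilon$. It recovers the known closed form for Gaussians [11], [12], [14].

**Lemma 2.** For $S\succ0$, the minimum of $\varphi(K)$ over the matrices (1) with lower-right block $S$ is $G_\epsilon(\hat\Sigma,S)$. In particular, such an $S$ lies in $\mathcal D$ if and only if $G_\epsilon(\hat\Sigma,S)\le\rho$.

*Proof.* Write $\hat\Sigma^{1/2}S\hat\Sigma^{1/2}=O\Lambda O^\top$ with $O$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_j)$, and set $M=O^\top\hat\Sigma^{-1/2}$. Congruence by $\operatorname{diag}(M,M^{-\top})$, which has determinant one, turns $K$ into

$$\begin{bmatrix}I&Y\\Y^\top&\Lambda\end{bmatrix},\qquad Y=M\Theta M^{-1}.$$

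Thus $\operatorname{Tr}\Theta=\operatorname{Tr}Y$, and $K\succeq0$ means $\Lambda-Y^\top Y\succeq0$. The determinant of a positive semidefinite matrix is at most the product of its diagonal entries (Hadamard's inequality), so

$$|K|=|\Lambda-Y^\top Y|\le\prod_j(\lambda_j-Y_{jj}^2).$$

Deleting the off-diagonal entries of $Y$ therefore preserves $K\succeq0$ and does not increase $\varphi$.

It remains to minimize, for each $j$, the convex function $-2\theta-\frac\epsilon2\log(\lambda_j-\theta^2)$ over $\theta^2\le\lambda_j$. The minimizer is the positive root of $\lambda_j-\theta^2=\frac\epsilon2\theta$, also when $\epsilon=0$. This root is

$$\theta_j=\sigma_j-\frac\epsilon4=\frac{\lambda_j}{\sigma_j+\epsilon/4},$$

where $\sigma_j=(\lambda_j+\epsilon^2/16)^{1/2}$ are the eigenvalues of $D_\epsilon$. At the minimum,

$$\operatorname{Tr}\Theta=\operatorname{Tr}D_\epsilon-\frac{n\epsilon}4,\qquad |K|=\prod_j\frac\epsilon2\theta_j=\Big(\frac\epsilon2\Big)^n\frac{|\hat\Sigma|\,|S|}{|D_\epsilon+\frac\epsilon4I|}.$$

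Substituting these into (2) gives $G_\epsilon(\hat\Sigma,S)$. ∎

### C. Linear policies and the LQG controller

Under a linear policy $\mathbf u=\mathbf U\mathbf y$ with $\mathbf U\in\mathcal U^{\rm lin}$, every $x_t$ and $u_t$ is a linear function of $\delta$ whose coefficients are polynomials in $\mathbf U$. The realized cost is thus $\delta^\top F(\mathbf U)\delta$ for a continuous matrix function $F(\mathbf U)\succeq0$. If $\mathbb P$ has zero mean and covariance $Z$, then

$$J(\mathbf U,\mathbb P)=f(\mathbf U,Z):=\operatorname{Tr}\big(F(\mathbf U)Z\big). \tag{4}$$

**Proposition 1 (Classical LQG theorem [1]).** Let $Z=\operatorname{diag}(X_0,W_0,\dots,W_{T-1},V_0,\dots,V_{T-1})\succ0$. There are gains $L_t$, depending only on the system and cost matrices, such that $J(\cdot,\mathcal N(0,Z))$ is minimized over $\Pi$ by

$$u_t=L_t\hat x_t,\qquad \hat x_t=\bar x_t+H_t(y_t-C_t\bar x_t),\qquad \bar x_{t+1}=A_t\hat x_t+B_tu_t,\qquad \bar x_0=0.$$

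The Kalman gains $H_t$ and prediction covariances $P_t\succeq0$ are given by $P_0=X_0$ and

$$H_t=P_tC_t^\top(C_tP_tC_t^\top+V_t)^{-1},\qquad P_{t+1}=A_t(P_t-H_tC_tP_t)A_t^\top+W_t.$$

Unrolling these recursions writes the controller as $\mathbf u=\mathbf U_Z\mathbf y$ with $\mathbf U_Z\in\mathcal U^{\rm lin}$. The only matrices inverted are positive definite, so $\mathbf U_Z$ is continuous in $Z\succ0$.

### D. Existence of a Nash equilibrium

**Theorem 1 (cf. [8, Theorem 1]).** In the setting of Section III, for every finite $\epsilon\ge0$, there are $\mathbf U^\star\in\mathcal U^{\rm lin}$ and a nondegenerate $\mathbb P^\star\in\mathcal S_{\mathcal N}$ such that

$$J(\mathbf U^\star,\mathbb P)\le J(\mathbf U^\star,\mathbb P^\star)\le J(\pi,\mathbb P^\star)\qquad\text{for all }\mathbb P\in\mathcal S\cup\mathcal G,\ \pi\in\Pi. \tag{5}$$

Moreover:

1. $\overline p^\star=\underline d^\star$.
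2. $p^\star=d^\star$.
3. The policy $\mathbf u=\mathbf U^\star\mathbf y$ attains $p^\star$, so one may take $\mathbf q^\star=0$.
4. The Gaussian law $\mathbb P^\star$ attains $d^\star$.

*Proof.* Let $\mathcal Z$ be the set of block diagonal matrices whose $i$-th block lies in the set $\mathcal D_i$ associated with $\mathcal B_i$. By Lemma 1(i) and (iii), $\mathcal Z$ is nonempty, convex, and compact. Define

$$g(Z)=\inf_{\mathbf U\in\mathcal U^{\rm lin}}f(\mathbf U,Z).$$

As an infimum of nonnegative, nondecreasing linear functions on the semidefinite cone, $g$ is finite, nondecreasing, and upper semicontinuous there. It therefore attains its maximum $g^\star$ over $\mathcal Z$. By Lemma 1(iv), it does so at some $Z^\star\succ0$.

Set $\mathbb P^\star=\mathcal N(0,Z^\star)$ and $\mathbf U^\star=\mathbf U_{Z^\star}$. Lemma 1(ii) gives $\mathbb P^\star\in\mathcal S_{\mathcal N}$. Proposition 1 gives the right-hand inequality in (5), with $J(\mathbf U^\star,\mathbb P^\star)=g^\star$.

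For the left-hand inequality, fix $Z\in\mathcal Z$ and $0<s<1$. The matrix $Z_s=(1-s)Z^\star+sZ$ lies in $\mathcal Z$ and is positive definite. Its LQG controller $\mathbf U_s=\mathbf U_{Z_s}$ satisfies

$$g^\star\ \ge\ g(Z_s)=(1-s)f(\mathbf U_s,Z^\star)+s\,f(\mathbf U_s,Z)\ \ge\ (1-s)g^\star+s\,f(\mathbf U_s,Z).$$

Hence $f(\mathbf U_s,Z)\le g^\star$. Letting $s\downarrow0$ gives $\mathbf U_s\to\mathbf U^\star$, and so $f(\mathbf U^\star,Z)\le g^\star$. Every law in $\mathcal S$ has its covariance in $\mathcal Z$ by Lemma 1(iii), and so does every law in $\mathcal G$ by Lemma 2. By (4), this proves (5).

Finally, $\mathbb P^\star\in\mathcal G$ by Lemma 2. The pair $(\mathbf U^\star,\mathbb P^\star)$ is thus feasible in each of the four problems of Section III, and by (5) it is a saddle point of each. All four values equal $g^\star$ and are attained by this pair, which proves assertions 1–4. ∎

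**Remark 2.** The definition of $W_\epsilon$ in [8] also requires $\mathbb Q\ll\nu$. For $\epsilon>0$ this holds automatically in the ball. For $\epsilon=0$ it may shrink $\mathcal S$, but the smaller set still contains the nondegenerate law $\mathbb P^\star$. Theorem 1 therefore holds under either convention.

## V. Conclusion

We reproved the optimality of linear policies and Gaussian noise in finite-horizon Sinkhorn DR LQG control with independent zero-mean noise and Gaussian centers and references. The Sinkhorn discrepancy enters the equilibrium argument only through Lemma 1, and the control problem only through (4) and the classical LQG controller. The proof also identifies the robust policy: it is the LQG controller for any positive definite covariance that maximizes the LQG cost over the admissible set.

## References

[1] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. I. Athena Scientific.

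[2] J. C. Doyle, "Guaranteed margins for LQG regulators," *IEEE Trans. Autom. Control*, vol. 23, no. 4, 1978.

[3] D. P. Looze, H. V. Poor, K. S. Vastola, and J. C. Darragh, "Minimax control of linear stochastic systems with noise uncertainty," *IEEE Trans. Autom. Control*, vol. 28, no. 9, pp. 882–888, 1983.

[4] S. Verdú and H. V. Poor, "Minimax linear observers and regulators for stochastic systems with uncertain second-order statistics," *IEEE Trans. Autom. Control*, vol. 29, no. 6, 1984.

[5] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," in *Advances in Neural Information Processing Systems*, 2023; arXiv:2305.17037.

[6] M. Fochesato, L. Falconi, M. Zorzi, A. Ferrante, and J. Lygeros, "Distributionally robust LQG with Kullback–Leibler ambiguity sets," arXiv:2505.08370, 2025.

[7] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

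[8] R. Cescon, A. Martin, and G. Ferrari-Trecate, "On the global optimality of linear policies for Sinkhorn distributionally robust linear quadratic control," arXiv:2509.00956, 2025.

[9] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[10] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Sinkhorn ambiguity sets for distributionally robust control: Convexity, weak compactness, and tractability," arXiv:2605.03845, 2026.

[11] E. del Barrio and J.-M. Loubes, "The statistical effect of entropic regularization in optimal transportation," arXiv:2006.05199, 2020.

[12] H. Janati, B. Muzellec, G. Peyré, and M. Cuturi, "Entropic optimal transport between unbalanced Gaussian measures has a closed form," arXiv:2006.02572, 2020.

[13] H. Q. Minh, "Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes," arXiv:2011.07489, 2020.

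[14] G. Peyré, "Optimal transport for machine learners," arXiv:2505.06589, 2025.

[15] I. Olkin and F. Pukelsheim, "The distance between two random vectors with given dispersion matrices," *Linear Algebra Appl.*, vol. 48, 1982.

[16] S. Verdú and H. V. Poor, "On minimax robustness: A general approach and applications," *IEEE Trans. Inf. Theory*, vol. 30, no. 2, 1984.

[17] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," arXiv:2109.11926, 2021.
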